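\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Surely optimal dual martingales: short proofs of their
characterization and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give short proofs of the characterization theorem and the
stability theorem of Schoenmakers, Huang and Zhang for surely optimal dual
martingales. As in their work, there are finitely many exercise dates and the
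cash-flow is integrable. The description of the martingales that are surely
optimal at all dates is read off from the fact that a maximum over the
remaining dates cannot increase with time. The stability theorem says that,
along a uniformly integrable sequence of martingales, the dual upper bound
becomes tight if the conditional variance of the dual estimator tends to zero
in probability. We derive it from one telescoping sum, without constructing a
stopping time. Under square integrability the same sum bounds the duality gap
by the fourth root of the expected conditional variance, times a factor
depending on the distance to the Doob martingale.
\\[0.2cm]\emph{Keywords:} Bermudan options, duality, surely optimal
martingales, stability, pathwise inequalities.
\\[0.2cm]\emph{MSC:} 60G40, 60G42, 91G20
\end{abstract}

\section{Introduction}

The price of a Bermudan product is the value of an optimal stopping problem.
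Every exercise policy bounds this value from below. In the dual approach of
\citet{Ro} and \citet{HK}, which has a forerunner in \citet{DK}, every
martingale bounds it from above: one subtracts the martingale from the
cash-flow and averages the pathwise maximum. Upper bounds of this kind are
computed, for instance, by the algorithm of \citet{AB}.

\citet{SHZ}, henceforth SHZ,\footnote{Numbers of statements and equations refer
to the arXiv versions of the cited papers.} studied the martingales for which
the pathwise maximum equals the price almost surely, and called them surely
optimal. They single out two main results. Their Theorem~6 describes all
martingales that are surely optimal at every date. Their Theorem~12 shows
that, under uniform integrability, a vanishing variance of the pathwise
maximum forces the duality gap to vanish. The first is proved by treating the
exercise region and the continuation region separately. The second is proved
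with an additional exercise date, threshold stopping times and Chebyshev's
inequality.

Both results have been taken up since. \citet{BS} classify the larger family
of weakly optimal martingales by means of successive optimal stopping times,
and recover the characterization from this classification (their
Corollary~2.8). \citet{LSSS} extend the stability theorem to a class of
nonlinear expectations, again using a Chebyshev inequality (their
Theorem~3.8). \citet{Be} penalizes the empirical dual problem by the sample
standard deviation, and \citet{AKL} use the characterization to show that
their backward minimization problems need not have unique solutions.

Our aim is to prove the two theorems of SHZ, in their full generality, by
shorter arguments. From the theory of optimal stopping we use only the
definition of the Snell envelope and the fact that it is a supermartingale
dominating the cash-flow. No optimal stopping time and no dynamic programming
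equation enters.

The paper is organized as follows. Section~\ref{secberm} fixes the setting and
Section~\ref{secdual} recalls weak duality. In Section~\ref{secchar} we prove
the characterization (Theorem~\ref{char}). The point is that sure optimality at
all dates identifies the Snell envelope minus the martingale with a maximum
over a shrinking set of dates.

In Section~\ref{secstab}, which is independent of Section~\ref{secchar}, we
prove the stability theorem (Theorem~\ref{stab}). The point here is that the
positive part of the pathwise error is controlled by its covariance with a
centred random variable, so it must be small if it is nearly constant
(Lemma~\ref{key}). The telescoping step behind this is borrowed from the
pathwise proof of Doob's $L_2$ inequality, see \citet{ABPST}. The lemma also
gives the measurability criterion of SHZ and, in the square integrable case,
an explicit rate.

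\section{The stopping problem}\label{secberm}

Let $(\Omega,\mathcal{F},P)$ be a probability space with a filtration
$(\mathcal{F}_i)_{0\le i\le T}$, where $T$ is a finite integer, and write
$E_i$ for conditional expectation given $\mathcal{F}_i$. The cash-flow
$(Z_i)_{0\le i\le T}$ is adapted and integrable; its sign plays no role.
Relations between random variables hold almost surely. The Snell envelope is
\[
Y_i^{\ast}=\operatorname*{ess\,sup}_{i\le\tau\le T}E_iZ_\tau ,
\]
where $\tau$ runs over stopping times. It is a supermartingale and
$Y^{\ast}\ge Z$, see \citet{Ne}. Its Doob decomposition reads
\begin{equation}\label{doob}
Y_i^{\ast}=Y_0^{\ast}+M_i^{\ast}-A_i^{\ast},\qquad
\Delta A_l^{\ast}:=A_l^{\ast}-A_{l-1}^{\ast}
=Y_{l-1}^{\ast}-E_{l-1}Y_l^{\ast}\ge0,
\end{equation}
with a martingale $M^{\ast}$ and $M_0^{\ast}=A_0^{\ast}=0$.

We shall use two textbook facts on uniform integrability.
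\begin{enumerate}
\item It is preserved under finite sums, under domination in absolute value,
and under conditional expectation.
\item A uniformly integrable sequence that tends to zero in probability tends
to zero in $L_1$ (Vitali's theorem).
\end{enumerate}

\section{Weak duality and sure optimality}\label{secdual}

For a martingale $M$ and a date $i$, the dual estimator is
\[
\vartheta_i(M):=\max_{i\le j\le T}\left(Z_j-M_j+M_i\right).
\]

\begin{definition}[SHZ]
The martingale $M$ is called \textbf{surely optimal} at $i$ if
$\vartheta_i(M)=Y_i^{\ast}$.
\end{definition}

By optional sampling, every stopping time $i\le\tau\le T$ satisfies
$E_iZ_\tau=E_i(Z_\tau-M_\tau+M_i)\le E_i\vartheta_i(M)$. This is the weak
duality $Y_i^{\ast}\le E_i\vartheta_i(M)$ of \citet{Ro} and \citet{HK}. Thus
the error $\vartheta_i(M)-Y_i^{\ast}$ has non-negative mean, and since
$|x|=2x^+-x$,
\begin{equation}\label{weak}
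E\left|\vartheta_i(M)-Y_i^{\ast}\right|
\le2E\left(\vartheta_i(M)-Y_i^{\ast}\right)^+ .
\end{equation}
So the error only ever has to be estimated from above. In particular,
$\vartheta_i(M)\le Y_i^{\ast}$ already implies sure optimality at $i$.

\section{Characterization by monotonicity}\label{secchar}

The equivalence of (a) and (c) below is Theorem~6 of SHZ,\footnote{The factor
$\zeta_i$ under the sum in their equation (10) is a misprint for $\zeta_l$, as
their proof shows.} and the equivalence of (a) and (b) is their Corollary~7.

\begin{theorem}\label{char}
For a martingale $M$ with $M_0=0$ the following are equivalent.
\begin{itemize}
\item[(a)] $M$ is surely optimal at every $i=0,\ldots,T$.
\item[(b)] The process $Y^{\ast}-M$ is non-increasing.
\item[(c)] There are $\mathcal{F}_l$-measurable random variables
$\zeta_l\ge0$ with $E_{l-1}\zeta_l=1$, $1\le l\le T$, such that
\begin{equation}\label{rep}
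M_i=M_i^{\ast}-A_i^{\ast}+\sum_{l=1}^{i}\Delta A_l^{\ast}\,\zeta_l,
\qquad0\le i\le T.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
i) Statement (a) says that
\[
Y_i^{\ast}-M_i=\max_{i\le j\le T}\left(Z_j-M_j\right),\qquad0\le i\le T,
\]
and the right-hand side is non-increasing in $i$. Conversely, (b) gives
$Z_j-M_j\le Y_j^{\ast}-M_j\le Y_i^{\ast}-M_i$ for $j\ge i$. Hence
$\vartheta_i(M)\le Y_i^{\ast}$, and (a) follows from (\ref{weak}).

\medskip

ii) Put $D_l:=(Y_{l-1}^{\ast}-M_{l-1})-(Y_l^{\ast}-M_l)$. By (\ref{doob}) we
have $E_{l-1}D_l=\Delta A_l^{\ast}$, and (\ref{rep}) is the summed form of
$D_l=\Delta A_l^{\ast}\,\zeta_l$. So (c) implies $D_l\ge0$, which is (b).
Conversely, if $D_l\ge0$, then $D_l$ vanishes wherever its conditional mean
$\Delta A_l^{\ast}$ does. Therefore (c) holds with
$\zeta_l:=D_l/\Delta A_l^{\ast}$ on $\{\Delta A_l^{\ast}>0\}$ and $\zeta_l:=1$
elsewhere.
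\end{proof}

\begin{remark}
The step from (b) to (a) is the usual argument for the Doob martingale, and
SHZ use it too. The saving is in the necessity part. SHZ reach (c) by
analysing the recursion for $\vartheta_i(M)$ on
$\{Z_{i-1}<Y_{i-1}^{\ast}\}$ and on $\{Z_{i-1}=Y_{i-1}^{\ast}\}$, and deduce
(b) afterwards. But (b) is immediate, and is in fact implicit in their equation
(11). Once it comes first, (c) is only the normalization of a non-negative
random variable by its conditional mean, and the two regions never appear.
\end{remark}

\section{Stability by a telescoping sum}\label{secstab}

Throughout this section the date $i\in\{0,\ldots,T\}$ is fixed. With a
martingale $M$ we associate the martingale
\[
L_j:=(M_j^{\ast}-M_i^{\ast})-(M_j-M_i),\qquad i\le j\le T,
\]
which starts at $L_i=0$. Since $Z\le Y^{\ast}$ and $A^{\ast}$ is
non-decreasing, (\ref{doob}) gives
\begin{equation}\label{dom}
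X_j:=Z_j-M_j+M_i-Y_i^{\ast}\le L_j,\qquad i\le j\le T.
\end{equation}
Note that $\max_{i\le j\le T}X_j=\vartheta_i(M)-Y_i^{\ast}$.

\begin{lemma}\label{key}
For every martingale $M$, every real $\mathcal{F}_i$-measurable random
variable $C$ and every constant $K>0$,
\begin{equation}\label{keyineq}
E\left[\left(K\wedge(\vartheta_i(M)-Y_i^{\ast})^+\right)^2\right]
\le2E\left[\,|L_T|\left(K\wedge|\vartheta_i(M)-C|\right)\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $f(x):=K\wedge x^+$ and $G_j:=\max_{i\le k\le j}f(X_k)$, so that $G_i=0$
and $G_T=f(\vartheta_i(M)-Y_i^{\ast})$. Whenever $G_j>G_{j-1}$ we have
$0<G_j=f(X_j)\le X_j\le L_j$. Thus, on every path,
\[
G_j^2-G_{j-1}^2\le2G_j\,(G_j-G_{j-1})\le2L_j\,(G_j-G_{j-1}).
\]
As $G$ is bounded and adapted, $L_j$ may be replaced by $L_T$ under the
expectation. Summing over $i<j\le T$, and then using $E_iL_T=0$, we get
\[
EG_T^2\le2E\left[L_TG_T\right]
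=2E\left[L_T\left(G_T-f(C-Y_i^{\ast})\right)\right].
\]
It remains to note that $|f(x)-f(y)|\le K\wedge|x-y|$.
\end{proof}

The choice $C=\vartheta_i(M)$, together with (\ref{weak}), gives Theorem~10 of
SHZ.

\begin{corollary}
If $\vartheta_i(M)$ is $\mathcal{F}_i$-measurable, then $M$ is surely optimal
at $i$.
\end{corollary}

We now turn to stability. The conditional variance
$\Var_i\xi:=E_i(\xi-E_i\xi)^2$ of an integrable $\xi$ is allowed to be
infinite.

\begin{theorem}\label{stab}
Let $(M^{(n)})_{n\ge1}$ be martingales such that the sequence
$(M_T^{(n)}-M_i^{(n)})_{n\ge1}$ is uniformly integrable, and put
$\vartheta^{(n)}:=\vartheta_i(M^{(n)})$. If
$\Var_i\vartheta^{(n)}\overset{P}{\to}0$, then
\[
\vartheta^{(n)}\overset{L_1}{\longrightarrow}Y_i^{\ast}
\qquad\text{and hence}\qquad
E_i\vartheta^{(n)}\overset{L_1}{\longrightarrow}Y_i^{\ast}.
\]
\end{theorem}

\begin{proof}
With $C_n:=E_i\vartheta^{(n)}$ we have $\vartheta^{(n)}-C_n\overset{P}{\to}0$,
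because
\[
E\left[1\wedge(\vartheta^{(n)}-C_n)^2\right]
\le E\left[1\wedge\Var_i\vartheta^{(n)}\right]\to0 .
\]
The $L_T^{(n)}$ associated with the $M^{(n)}$ are uniformly integrable. So the
products $|L_T^{(n)}|\,(1\wedge|\vartheta^{(n)}-C_n|)$ are uniformly integrable
and tend to zero in probability, hence in $L_1$. Lemma~\ref{key} with $K=1$
now gives $(\vartheta^{(n)}-Y_i^{\ast})^+\overset{P}{\to}0$. This convergence
also holds in $L_1$, since by (\ref{dom})
\[
(\vartheta^{(n)}-Y_i^{\ast})^+\le\sum_{j=i}^{T}E_j\,|L_T^{(n)}|,
\]
and the right-hand side is uniformly integrable. We conclude by (\ref{weak}).
\end{proof}

\begin{remark}
Theorem~\ref{stab} contains Theorem~12 of SHZ, which asserts the second
convergence for a uniformly integrable sequence of martingales. That
hypothesis refers to the martingales at all dates, and so implies ours. A
condition at the date $i$ alone would not suffice, by their Example~14. Our
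proof uses the variance only to obtain $\vartheta^{(n)}-C_n\overset{P}{\to}0$,
so it works for any $\mathcal{F}_i$-measurable $C_n$ with this property.
\end{remark}

The uniform version, Corollary~15 of SHZ, follows as in their paper.

\begin{corollary}
Let $\mathcal{M}$ be a set of martingales for which
$\{M_T-M_i:M\in\mathcal{M}\}$ is uniformly integrable. Given $\epsilon>0$,
there is $\delta>0$ such that every $M\in\mathcal{M}$ with
$E\Var_i\vartheta_i(M)<\delta$ satisfies
$0\le E(\vartheta_i(M)-Y_i^{\ast})<\epsilon$.
\end{corollary}

\begin{proof}
The lower bound is weak duality. If the upper bound failed for every
$\delta=1/n$, the resulting sequence of martingales would contradict
Theorem~\ref{stab}.
\end{proof}

With second moments the truncation can be removed, and the dependence of
$\epsilon$ on $\delta$ becomes explicit.

\begin{corollary}\label{rate}
If $EL_T^2$ and $E\Var_i\vartheta_i(M)$ are finite, then
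\[
0\le E\left(\vartheta_i(M)-Y_i^{\ast}\right)
\le\sqrt{2}\,\left(EL_T^2\right)^{1/4}
\left(E\Var_i\vartheta_i(M)\right)^{1/4}.
\]
\end{corollary}

\begin{proof}
Take $C=E_i\vartheta_i(M)$ in (\ref{keyineq}) and let $K\uparrow\infty$. By
monotone convergence and the Cauchy--Schwarz inequality,
\[
E\left[\left((\vartheta_i(M)-Y_i^{\ast})^+\right)^2\right]
\le2\left(EL_T^2\right)^{1/2}\left(E\Var_i\vartheta_i(M)\right)^{1/2}.
\]
The claim follows from Jensen's inequality and weak duality.
\end{proof}

Rescaling Example~14 of SHZ shows that the exponent of the variance cannot be
raised, even when $EL_T^2=1$.

\begin{example}
Let $T=1$, $i=0$, $Z\equiv0$, and let $\mathcal{F}_0$ be trivial. For $0<p<1$
put $M_0=0$ and
\[
M_1=\begin{cases}
-\sqrt{p/(1-p)}&\text{with probability }1-p,\\[2pt]
\phantom{-}\sqrt{(1-p)/p}&\text{with probability }p.
\end{cases}
\]
Then $Y_0^{\ast}=0$, $EL_1^2=1$ and $\vartheta_0(M)=(-M_1)^+$. We find
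$E\vartheta_0(M)=\sqrt{p(1-p)}$ and $\Var\vartheta_0(M)=p^2$. The duality gap
is therefore $\sqrt{1-p}\,(\Var\vartheta_0(M))^{1/4}$, and the variance tends
to zero as $p\downarrow0$.
\end{example}

\subsection*{Concluding remark}

The ingredients of Lemma~\ref{key} are known. The domination (\ref{dom})
underlies the bound of the duality gap by the distance to the Doob martingale
in \citet[Remark~1.1]{AKL}. Telescoping the square of a running maximum is the
case $p=2$ of the computation in \citet[Proposition~2.1]{ABPST}. What we add
is to apply this to the truncated dual estimator and to centre the result,
which is free because $E_iL_T=0$. This one step brings in the fluctuation of
$\vartheta_i(M)$. It replaces the additional date, the threshold stopping
times, the estimate on the event that they fail to stop, and the final passage
to the limit in the threshold that are needed in the original proof.

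\end{document}
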